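\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{prob}{Problem}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Sa}{\mathcal S}
\newcommand{\Oh}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\yes}{\mathrm{yes}}
\newcommand{\no}{\mathrm{no}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}

\title{The optimality of Bell sampling for Hamiltonian structure testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

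\begin{document}
\maketitle

\begin{abstract}
We study the testing of an arbitrary structural property of a Hamiltonian, that is, a constraint on which Pauli terms may occur together. Every such property has an obvious tester, which collects Bell samples and rejects when the observed terms violate the constraint. We prove that, up to logarithmic factors, no tester with inverse-polynomial tolerance is more than quadratically faster, even with adaptive control and time reversal. When the Hamiltonian also acts on enough qubits that the property leaves unconstrained, the obvious tester is nearly optimal among all protocols that use forward evolution. In particular, the forward evolution time is $\widetilde\Theta(k/\epsilon^2)$ for testing $k$-juntas or Pauli dimension $k$, and $\widetilde\Theta(\sqrt n/\epsilon^2)$ for testing whether the terms commute. We also show that Bell samples estimate the distance to any structural property that they test, with polynomial overhead.
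\end{abstract}

\section{Introduction}

The cost of learning or simulating a Hamiltonian depends on its structure: whether its terms are local, few in number, confined to a few qubits, or mutually commuting. \textit{Hamiltonian property testing} asks us to check such an assumption from the dynamics. We must decide whether $H$ has the property or is $\epsilon$-far from it in the normalized Frobenius norm, using as little total evolution time as possible.

Testers for locality, for sparsity, and for lists of allowed supports were developed in \cite{BCO,ADE,KL}. Sinha and Tong \cite{ST} tested $M$-sparsity in time $\tO(M^{1.5}/\epsilon+M/\epsilon^2)$ by learning a sparse approximation, cancelling it from the dynamics, and applying Bell sampling to the remainder. They suggested that this route would serve other properties as well. Kale and Kallaugher \cite{KK} then applied Bell sampling to a block encoding of $H$. They obtained time $\tO(M/\epsilon^2)$ for sparsity and $\tO(k/\epsilon^2)$ for $k$-juntas and Pauli dimension $k$, together with tolerant versions.

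Lower bounds are scarcer. Emptiness and locality testing require forward evolution time $\Omega(1/\epsilon^2)$ \cite{ELZ,ACCGL}, whereas $\Oh(1/\epsilon)$ suffices with time reversal, i.e., with access to $e^{iHt}$ \cite{KL,GJWYZ}. Ref.~\cite{KK} extends the lower bound to the other properties above, but it does not grow with $M$ or $k$. These results leave open how much learning, cancellation, adaptivity and time reversal can gain over sampling alone.

In this work we answer this question for all \textit{structural} properties, meaning those given by a family $\F$ of allowed sets of Pauli terms. The \textit{Bell tester} samples terms with probability proportional to their squared coefficients, and rejects if the set it sees is not allowed. Its cost is governed by a classical quantity, the \textit{witness rate} $m=m_\F(\epsilon)$, which measures how many samples expose a violation. Its forward evolution time is $\tO(m)$ with the block encoding of \cite{KK}, and $\Oh(m^{3/2})$ with no control at all (Theorem~\ref{thm:upper}).

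Our first main result is that every tester needs time $\widetilde\Omega(\sqrt m)$, even with time reversal (Theorem~\ref{thm:rev}). Thus any tester of time $T$ can be replaced by the Bell tester with time $\tO(T^2)$, and the quadratic advantage of time reversal found in \cite{ELZ,ACCGL} is essentially the largest possible for a structural property. The replacement multiplies $\epsilon$ by $\Oh(\sqrt{\min\{n,\log(e/\delta)\}})$, where $n$ is the number of qubits and $\delta$ is the distance up to which the given tester accepts. We show that this factor cannot simply be removed.

Our second main result is that forward evolution cannot obtain even the square root when $H$ also acts on an environment that the property does not constrain. The optimal time is then $\widetilde\Theta(m)$ for every $\F$, up to a constant factor in $\epsilon$ and with no tolerance assumption (Theorem~\ref{thm:fwd}). Many properties have room for such an environment within their own definition. We use this to show that the junta and Pauli dimension testers of \cite{KK} are optimal up to logarithms, and that testing whether the terms commute takes forward time $\widetilde\Theta(\sqrt n/\epsilon^2)$ (Theorem~\ref{thm:apps}). Finally, the witness rate also controls distance estimation (Theorem~\ref{thm:est}). This yields a characterization of the structural properties that are testable in time independent of $n$ (Corollary~\ref{cor:char}).

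The classical counterparts of these statements concern dense graphs, where testers have a canonical form \cite{GT} and testable properties are estimable \cite{FN}. For quantum states, a quadratic relation between samples and queries appears in \cite{WZ}. Our lower bounds use moment matching, a method from support size estimation \cite{RRSS,WY} that also underlies bounds for sample-based testing \cite{BFH} and junta testing \cite{BGY}. We apply it to an arbitrary instance on which the Bell tester fails. It then suffices to show that the acceptance probability stays bounded when the weight of one term ranges over a complex disc. The disc has radius of order $1/T^2$ in general, and we construct instances for which it has radius of order $1/T$ under forward evolution. These instances use random energies to obstruct amplitude amplification, an idea from \cite{TW,ELZ,ACCGL}. Their analysis is a positive commutator argument in the spirit of \cite{Kato}, and can be viewed as a multiplicative, complex version of the progress function of \cite{ELZ}.

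\paragraph{Notations.}
Let $\X=\mathbb F_2^{2n}\setminus\{0\}$ label the non-identity Pauli operators on $n$ qubits, and write a traceless Hamiltonian as $H=\sum_{x\in\X}\mu_xP_x$. We use $\tau$ for the normalized trace, $\|H\|_F=\sqrt{\tau(H^\dagger H)}$ for the normalized Frobenius norm, and $\|H\|$ for the spectral norm. Inputs are traceless and satisfy $\|H\|\le1$.

A \textit{weight vector} is a vector $p\in[0,1]^\X$ with $p(\X)\le 1$, where $p(S)=\sum_{x\in S}p_x$. The weight vector of $H$ is $p_x=\mu_x^2$. The letters $c,C$ denote positive universal constants that may change between uses. Logarithms are natural, and a tilde hides powers of the logarithm of the displayed bound.

\section{Bell Sampling and General Protocols}

A \textit{rate-$m$ sample} from $p$ consists of independent counts $\nu_x\sim\Poi(mp_x)$. We denote the set of observed labels by
$$\Sa_m(p)=\{x:\nu_x>0\}.$$
Bell sampling applies $U=\sum_xU_xP_x$ to one half of $n$ EPR pairs and measures in the Bell basis, which returns $x$ with probability $|U_x|^2$. It produces rate-$m$ samples as follows.

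\begin{fact}\label{fact:sample}
For $m\ge2$, a rate-$m$ sample from the weight vector of $H$ can be generated to total variation distance $0.01$ in forward evolution time $\Oh(m\log^5m)$. It can also be generated by Bell sampling of $e^{-iHt}$ alone, in total time $\Oh(m^{3/2})$.
\end{fact}

\begin{proof}
Two vectors of independent Poisson variables with means $(a_x)$ and $(b_x)$ have Bhattacharyya coefficient $e^{-\Delta^2/2}$, where $\Delta^2=\sum_x(\sqrt{a_x}-\sqrt{b_x})^2$. Their total variation distance is therefore at most $\Delta$.

By \cite[Theorem 21]{KK}, for $\gamma\in(0,1)$, forward evolution time $\Oh(\log(2/\gamma))$ suffices to implement a unitary whose top-left block is $\tilde H/\alpha$, where $\alpha=\Oh(\log^2(2/\gamma))$ is known and $\|\tilde H-H\|_F\le\gamma$. Apply it to EPR pairs, and measure both the block and the Bell basis. After $\Poi(m\alpha^2)$ repetitions, the counts in the top-left block are independent Poisson variables with means $m|\tilde\mu_x|^2$. Taking $\gamma=1/(200\sqrt m)$ gives $\Delta\le1/200$.

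For the second claim, take $\Poi(m/t^2)$ Bell samples of $U=e^{-iHt}$ with $t=1/(100\sqrt m)$. Since $\|U-I+itH\|_F\le t^2/2$, we get $\Delta\le\sqrt m\,t/2=1/200$. In both cases we stop after $200$ times the expected number of repetitions, which adds at most $1/200$ to the error.
\end{proof}

We will compare Bell sampling with the following model. A \textit{protocol} with total evolution time $T=\sum_jt_j$ prepares
$$V_q\,e^{-it_qJ\otimes H}\,V_{q-1}\cdots V_1\,e^{-it_1J\otimes H}\,V_0|0\rangle,\qquad t_j\ge0,$$
and accepts according to a projector $\Pi$. The $V_j$ are arbitrary unitaries on the system, a control register and any number of ancillas. In a \textit{forward} protocol $J=\mathrm{diag}(0,1)$, and in a protocol with \textit{time reversal} $J=\mathrm{diag}(0,1,-1)$. Intermediate measurements and adaptively chosen durations are covered by deferring measurements and subdividing time \cite[Section 2.3.1]{ELZ}. We write $a(H)$ for the acceptance probability, which is defined for every Hermitian $H$.

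\begin{fact}\label{fact:entire}
The function $a$ extends to an entire function of a matrix argument, with $|a(H+E)|\le e^{2T\|E\|}$ for Hermitian $H$ and arbitrary $E$. If $E$ is also Hermitian, then $|a(H+E)-a(H)|\le2T\|E\|$.
\end{fact}

\begin{proof}
Write $a(H)$ as a matrix element of a product of fixed contractions and factors $e^{\pm it_jJ\otimes H}$, of total duration $2T$. This expression is entire. Replacing $H$ by $H+E$ gives factors of norm at most $e^{t_j\|E\|}$ by the Dyson series. For Hermitian $E$, each factor remains unitary and changes by at most $t_j\|E\|$.
\end{proof}

\section{Structure Testing}

A \textit{structural property} is a nonempty family $\F$ of subsets of $\X$ that is closed under taking subsets. A Hamiltonian has the property if $\{x:\mu_x\neq0\}\in\F$. The squared Frobenius distance from $H$ to the nearest such Hamiltonian is
$$\dist(H,\F)^2=d(p):=\min_{S\in\F}p(\X\setminus S).$$
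Note that $d$ is nondecreasing in each coordinate.

\begin{prob}[Structure Testing]
Given $0\le\delta<\epsilon\le1$, accept with probability at least $2/3$ if $\dist(H,\F)\le\delta$, and with probability at most $1/3$ if $\dist(H,\F)\ge\epsilon$.
\end{prob}

We call a protocol that does this a $(\delta,\epsilon)$-tester.

\subsection{Intolerant Testing}

The \textit{witness rate} $m_\F(\epsilon)$ is the least $m\ge2$ such that
$$\Pr[\Sa_m(p)\in\F]\le\tfrac12\qquad\text{for every weight vector $p$ with }d(p)\ge\epsilon^2.$$
A union bound over $S\in\F$ gives $m_\F(\epsilon)\le4^n/\epsilon^2$. Since $\Sa_{jm}(p)$ is a union of $j$ independent copies of $\Sa_m(p)$, we also have
\begin{equation}\label{eq:submult}
\Pr[\Sa_{jm}(p)\in\F]\le\Pr[\Sa_m(p)\in\F]^j.
\end{equation}

\begin{thm}\label{thm:upper}
Let $m=m_\F(\epsilon)$. For every $\delta<\epsilon$ with $\delta\le1/(4\sqrt m)$, there is a forward $(\delta,\epsilon)$-tester with total evolution time
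$$T=\Oh(m\log^5m).$$
\end{thm}

\begin{proof}
Generate $\Sa_{2m}(p)$ by Fact~\ref{fact:sample}, and accept if it lies in $\F$. If $d(p)\ge\epsilon^2$, we accept with probability at most $1/4+0.01$ by \eqref{eq:submult}. If $p(\X\setminus S)\le\delta^2$ for some $S\in\F$, we reject with probability at most $2m\delta^2+0.01<1/3$.
\end{proof}

\begin{algorithm}[H]
\caption{The Bell Tester}\label{alg:bell}
\begin{algorithmic}[1]
\REQUIRE Forward evolution under $H$, structural property $\F$, distance $\epsilon$
\STATE Generate a sample $\nu$ of rate $2m_\F(\epsilon)$ using Fact~\ref{fact:sample}
\IF{$\{x:\nu_x>0\}\in\F$}
\RETURN \texttt{ACCEPT}
\ELSE
\RETURN \texttt{REJECT}
\ENDIF
\end{algorithmic}
\end{algorithm}

Both of our general lower bounds start from an instance on which a shorter run of this algorithm fails.

\begin{fact}\label{fact:hard}
If $m=m_\F(\epsilon)\ge4$, there is a weight vector $p$ with $d(p)\ge\epsilon^2$ and $\Pr[\Sa_{m/200}(p)\in\F]\ge0.99$.
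\end{fact}

\begin{proof}
By minimality, some $p$ with $d(p)\ge\epsilon^2$ has $\Pr[\Sa_{m/2}(p)\in\F]>1/2$. Apply \eqref{eq:submult} with $j=100$, and note that $2^{-1/100}>0.99$.
\end{proof}

\subsection{Tolerant Testing}

The witness rate only refers to whether a sample violates the property at all. Nevertheless, a polynomially larger sample violates it by the correct amount. The proof uses the conditioning argument of correlation rounding \cite{RT}.

\begin{thm}\label{thm:est}
Let $0<\eta<1$ and $m=m_\F(\sqrt\eta)$. There is $K=\Oh(m^2/\eta^4)$ such that, for every weight vector $p$, a rate-$K$ sample $\nu$ satisfies $|d(\nu/K)-d(p)|\le6\eta$ with probability at least $0.98$. Hence $\dist(H,\F)^2$ can be estimated to within $6\eta$ in forward evolution time $\tO(m^2/\eta^4)$.
\end{thm}

\begin{proof}
A \textit{draw} from a weight vector $q$ equals $x$ with probability $q_x$, and is blank otherwise. A rate-$m$ sample consists of $\Poi(m)$ draws. Put $N=\lceil10m\rceil$. Since $\Pr[\Poi(m)>N]\le0.1$,
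\begin{equation}\label{eq:draws}
d(q)\ge\eta\implies\Pr[\text{the labels in $N$ draws from $q$ form a set outside $\F$}]\ge0.4.
\end{equation}

Let $L=\lceil N/\eta^2\rceil$ and $K=\lceil2LN/\eta^2\rceil$. Take draws $X_1,\dots,X_K$ from $p$, with empirical weight vector $\hat p$. Choose $S\in\F$ attaining $d(\hat p)$, as a function of $\hat p$. Set $\beta_i=1$ if $X_i$ is blank or lies in $S$, and $\beta_i=0$ otherwise. The pairs $\xi_i=(X_i,\beta_i)$ are exchangeable, and $\Pr[\beta_i=0]=\E\,d(\hat p)$.

The $X_i$ are independent, so for $j\le LN$ the mutual information satisfies
\begin{equation}\label{eq:mi}
I(X_{j+1};\xi_{\le j})\le\frac{I(X_{>j};\xi_{\le j})}{K-j}=\frac{I(X_{>j};\beta_{\le j}\mid X_{\le j})}{K-j}\le\frac{j\log2}{K-j}\le\eta^2.
\end{equation}
Let $h_j$ be the conditional entropy of $\xi_{j+1}$ given $\xi_{\le j}$, and let $h$ be the entropy of $X_1$. Exchangeability makes $h_j$ nonincreasing. We have $h_0\le h+\log2$, and $h_{LN}\ge h-\eta^2$ by \eqref{eq:mi}. Thus some $j\le(L-1)N$ has $h_j-h_{j+N}\le2/L$.

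Condition on $\xi_{\le j}$. The expected relative entropy between the joint law of $\xi_{j+1},\dots,\xi_{j+N}$ and the product of its marginals is
$$Nh_j-\sum_{i=0}^{N-1}h_{j+i}\le\frac{2N}L\le2\eta^2.$$
By Pinsker's inequality, their expected total variation distance is at most $\eta$. Define
$$q_x=\Pr[X_{j+1}=x,\ \beta_{j+1}=1\mid\xi_{\le j}].$$
The labels with $\beta_i=1$ always form a set in $\F$. Therefore $N$ independent draws from $q$ form a set outside $\F$ with expected probability at most $\eta$. By \eqref{eq:draws}, $\Pr[d(q)\ge\eta]\le2.5\eta$, and so $\E\,d(q)\le3.5\eta$.

Let $\Delta$ be the total variation distance between the conditional and unconditional laws of $X_{j+1}$. Then $\E\Delta\le\eta$ by \eqref{eq:mi}, and
$$d(p)\le d(q)+\Pr[\beta_{j+1}=0\mid\xi_{\le j}]+\Delta.$$
Taking expectations gives $d(p)\le\E\,d(\hat p)+4.5\eta$. Concavity of $d$ gives $\E\,d(\hat p)\le d(p)$.

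Changing one draw changes $d(\hat p)$ by at most $1/K$, so its variance is at most $1/K$ by the Efron--Stein inequality. We can also couple the two samples so that $|d(\nu/K)-d(\hat p)|\le|\Poi(K)-K|/K$. As $K\eta^2\ge800$, Chebyshev's inequality bounds these two fluctuations by $\eta/2$ and $\eta$, each with probability at least $0.99$.
\end{proof}

\section{Lower Bounds with Time Reversal}

Let $p$ be as in Fact~\ref{fact:hard}. A sample from $p$ has the property and $p$ is far from it, so we would like to show that the two are indistinguishable. This is false as it stands, because resampling from a sample produces collisions. The next lemma removes the difference by adding a few heavier terms to both sides.

Call a function $A:[0,1]^\X\to\mathbb R$ \textit{$\rho$-regular} if, for every $x$ and every value of the other coordinates, $y_x\mapsto A(y)$ is the restriction of an entire function of modulus at most $3$ on the disc $|y_x|\le\rho$.

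\begin{lem}[Moment Matching]\label{lem:match}
For every weight vector $p$ and every $m\ge C$, there are random vectors $Y^\yes,Y^\no\in[0,1]^\X$ such that:
\begin{enumerate}
\item[(a)] $Y^\no\ge p$ coordinatewise, and $\E\sum_xY_x^\yes=\E\sum_xY_x^\no\le2$.
\item[(b)] Under a suitable coupling, $\supp Y^\yes\subseteq\Sa_m(p)$ with probability at least $0.99$.
\item[(c)] $|\E A(Y^\yes)-\E A(Y^\no)|\le0.01$ whenever $A$ is $\rho$-regular with $\rho\ge C\log^3m/m$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:match}. To apply the lemma, we turn a vector $y$ into a Hamiltonian with random signs, and enforce the norm bound in a way that preserves regularity.

\begin{thm}\label{thm:rev}
Let $\F$ be any structural property and let $0\le\delta<\epsilon\le1$. Put $\Lambda=\min\{n,\log(e/\delta)\}$ and $m=m_\F(C_0\sqrt\Lambda\,\epsilon)$, where $C_0=2\cdot10^4$. If $m\ge C$, every $(\delta,\epsilon)$-tester for $\F$, even with time reversal, has total evolution time
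$$T\ge\frac{c\sqrt{\Lambda m}}{\log^{3/2}m}.$$
\end{thm}

\begin{proof}
Let $\kappa=10^{-4}/\sqrt\Lambda$. For $y\in[0,1]^\X$ and independent uniform signs $s_x$, define
$$K=\kappa\sum_xs_x\sqrt{y_x}\,P_x.$$
We will run the tester on a modified Hamiltonian $\Gamma(K)$. If $\Lambda=n$, let $\Gamma(K)=K$. Otherwise, fix a smooth, compactly supported real function $\phi_0$ with $|\phi_0|\le1/2$ and $\phi_0(u)=u$ on $[-1/4,1/4]$. With $g$ a standard Gaussian, let
$$\phi(u)=\E_g\,\phi_0(u+\kappa g),\qquad\Gamma(K)=\phi(K)-\tau(\phi(K))I.$$

We first claim that
\begin{equation}\label{eq:valid}
\sum_xy_x\le200\implies\Pr\big[\|\Gamma(K)\|\le1\text{ and }\|\Gamma(K)-K\|_F\le\delta\big]\ge0.99.
\end{equation}
Let $\ell=\lceil\Lambda\rceil\le2\Lambda$. A product of Pauli operators has normalized trace of modulus at most $1$, and the mixed moments of the $s_x$ and $g$ are nonnegative. Expanding and comparing with Gaussian moments gives
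$$\E\,\tau\big[(4K+4\kappa gI)^{2\ell}\big]\le(4\kappa)^{2\ell}\,\E\Big(g+\sum_xs_x\sqrt{y_x}\Big)^{2\ell}\le(16\kappa^2\cdot201\cdot2\ell)^\ell\le e^{-7\Lambda}.$$
The same bound holds without $g$. If $\Lambda=n$, it implies $\Pr[\|K\|>1]\le2^ne^{-7n}<0.01$. Otherwise $\|\Gamma(K)\|\le1$ always holds. In this case we use $(\phi_0(u)-u)^2\le(4u)^{2\ell}$, valid for all real $u$, and apply Jensen's inequality to each eigenvalue:
$$\E\|\Gamma(K)-K\|_F^2\le\E\|\phi(K)-K\|_F^2\le e^{-7\Lambda}\le0.01\,\delta^2.$$
Markov's inequality now proves \eqref{eq:valid}.

Next we show that $A(y)=\E_s\,a(\Gamma(K))$ is regular. Write $\phi_0(u)=\int\hat\phi_0(\omega)e^{i\omega u}d\omega$. The formula
$$\phi(K)=\int\hat\phi_0(\omega)\,e^{-\kappa^2\omega^2/2}\,e^{i\omega K}\,d\omega$$
extends $\phi$ to an entire function of matrices. For Hermitian $K$ and any $E$ with $\|E\|\le\kappa$, the Dyson series gives $\|e^{i\omega(K+E)}-e^{i\omega K}\|\le|\omega|\|E\|e^{\kappa|\omega|}$. Since $\kappa|\omega|-\kappa^2\omega^2/2\le1/2$, both choices of $\Gamma$ satisfy
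$$\|\Gamma(K+E)-\Gamma(K)\|\le C_1\|E\|$$
for a universal constant $C_1$. Fix $x$, and let $K_0$ be the sum of the other terms of $K$. By Fact~\ref{fact:entire}, the entire function $\zeta\mapsto a(\Gamma(K_0+\kappa\zeta P_x))$ has modulus at most $e$ when $|\zeta|\le\min\{1,(2C_1\kappa T)^{-1}\}$. Averaging over $s_x$ takes its even part, which is an entire function of $\zeta^2=y_x$. Hence $A$ is $\rho$-regular with
$$\rho=\min\{1,(2C_1\kappa T)^{-2}\}.$$

Finally, take $p$ from Fact~\ref{fact:hard} at distance $C_0\sqrt\Lambda\,\epsilon=2\epsilon/\kappa$, and apply Lemma~\ref{lem:match} at rate $m/200$. Each of $Y^\yes,Y^\no$ has sum at most $200$ with probability at least $0.99$. For $y=Y^\yes$, the support of $K$ lies in $\F$ with probability at least $0.98$. By \eqref{eq:valid}, $\E A(Y^\yes)\ge2/3-0.04$. For $y=Y^\no$, we always have $\dist(K,\F)\ge\kappa\sqrt{d(p)}\ge2\epsilon$. Since $\delta<\epsilon$, \eqref{eq:valid} gives $\E A(Y^\no)\le1/3+0.02$. Part (c) of the lemma therefore forces $\rho<C\log^3m/m<1$, which is the claimed bound on $T$.
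\end{proof}

Together with Theorem~\ref{thm:upper}, this turns any $(\delta,\epsilon)$-tester of time $T\ge2$ into a forward tester at distance $C_0\sqrt\Lambda\,\epsilon$ with time $\Oh(T^2\log^8T)$. The exponent $2$ is optimal, since emptiness testing takes time $\Oh(1/\epsilon)$ with time reversal \cite{GJWYZ} and $\Omega(1/\epsilon^2)$ without it \cite{ELZ,ACCGL}.

\begin{cor}\label{cor:char}
For a sequence of structural properties $\F_n$ on $n$ qubits, the following are equivalent.
\begin{enumerate}
\item[(i)] For each $\epsilon\in(0,1)$, there are $(\epsilon^2,\epsilon)$-testers with time reversal whose evolution time is bounded in $n$.
\item[(ii)] For each $\epsilon\in(0,1)$, the witness rate $m_{\F_n}(\epsilon)$ is bounded in $n$.
\item[(iii)] For each accuracy, Bell sampling of $e^{-iHt}$ estimates $\dist(H,\F_n)$ in evolution time bounded in $n$.
\end{enumerate}
\end{cor}

\begin{proof}
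Theorem~\ref{thm:rev} gives (i)$\Rightarrow$(ii), because $\epsilon\sqrt{\log(e/\epsilon^2)}\to0$ as $\epsilon\to0$. Theorem~\ref{thm:est} and Fact~\ref{fact:sample} give (ii)$\Rightarrow$(iii). The implication (iii)$\Rightarrow$(i) is immediate.
\end{proof}

Some tolerance is needed in (i), so the factor $\sqrt\Lambda$ in the distance cannot be replaced by a constant. Let $\F$ consist of the subsets of $\{Z_1,\dots,Z_n\}$ of size at most $n/2$. Uniform weights show that its witness rate is $\Omega(n)$ at small constant distances. However, a member with $\|H\|\le1$ has $\sum_x|\mu_x|\le1$, and so lies within $\epsilon/2$ of its $M=\lceil4/\epsilon^2\rceil$ largest terms. For $n\ge2M$, a $(0,\epsilon)$-tester can thus estimate the distance to the subfamily of sets of size at most $M$. The witness rate of that subfamily is bounded independently of $n$, by the argument at the start of Section~\ref{sec:apps}, and Theorem~\ref{thm:est} applies.

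\section{Lower Bounds for Forward Evolution}

Theorem~\ref{thm:rev} cannot be improved for all forward protocols. On a single qubit, for instance, Bell sampling at random times tests emptiness in time $\Oh(1/\epsilon)$. We now show that such speedups disappear in the presence of an environment.

\begin{prob}[Structure Testing with an Environment]
Given a Hamiltonian $H=I\otimes B_0+\sum_{x\in\X}P_x\otimes B_x$ on $n+r$ qubits, test the property $\F^{+r}$ that $\{x\in\X:B_x\ne0\}\in\F$.
\end{prob}

The tester has full control of all $n+r$ qubits. The property $\F^{+r}$ is again structural, and the squared distance to it is $d(p)$ with $p_x=\|B_x\|_F^2$. Discarding the environment part of each sampled label shows that $\F^{+r}$ and $\F$ have the same witness rate.

The key step concerns Hamiltonians that are block diagonal in the computational basis $\{|z\rangle\}$ of the environment. A \textit{random energy} is a variable $\lambda\in[-1,1]$ with density $\varphi(\lambda)^2$, where $\varphi(\lambda)=\cos(\pi\lambda/2)$.

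\begin{lem}\label{lem:arrow}
Fix a Pauli operator $P$, Hermitian operators $b_z$ with $\|b_z\|\le1$, and a set $\mathcal Z$ of blocks. Let $K=\sum_zh_z\otimes|z\rangle\langle z|$. Here, independently for each $z\in\mathcal Z$, with probability $u$ we set $h_z=(P+\lambda_zI)/4$ for a fresh random energy $\lambda_z$. All remaining blocks have $h_z=b_z$. For a protocol of time $T$, the polynomial $f(u)=\E\,a(K)$ satisfies, for complex $|u|\le1/4$,
$$|f(u)|\le\begin{cases}e^{C|u|T}&\text{for a forward protocol,}\\ e^{C\sqrt{|u|}\,T}&\text{with time reversal.}\end{cases}$$
\end{lem}

\begin{proof}
We purify the randomness. Attach to each $z\in\mathcal Z$ a copy of $\mathcal K=\mathbb C|e\rangle\oplus L^2[-1,1]$. Let $\hat\lambda$ act as zero on $|e\rangle$ and as multiplication by $\lambda$ on $L^2[-1,1]$. On the system and the $z$th copy, define
$$\hat h_z=b_z\otimes|e\rangle\langle e|+\tfrac14P\otimes(I-|e\rangle\langle e|)+\tfrac14I\otimes\hat\lambda.$$
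Let $G=|\varphi\rangle\langle e|-|e\rangle\langle\varphi|$. Run the protocol with $\hat h_z$ in place of $h_z$, starting each copy in $e^{\theta G}|e\rangle=\cos\theta|e\rangle+\sin\theta|\varphi\rangle$ for real $\theta$. Only multiplication operators act on the copies, so the acceptance probability is $f(\sin^2\theta)$.

Equivalently, we may start each copy in $|e\rangle$ and use
$$\hat h_z(\theta)=e^{-\theta G}\hat h_ze^{\theta G}.$$
The resulting final vector $\psi_\theta$ is defined and entire for complex $\theta$. By analytic continuation,
\begin{equation}\label{eq:cont}
f(\sin^2\theta)=\langle\psi_{\bar\theta}|\Pi|\psi_\theta\rangle.
\end{equation}
Every $|u|\le1/4$ equals $\sin^2\theta$ for some $|\theta|\le2\sqrt{|u|}\le1$. For such $\theta$, in spectral norm,
\begin{equation}\label{eq:expand}
\hat h_z(\theta)=\hat h_z+\theta(R+R^\dagger)+\Oh(|\theta|^2),\qquad R=(\tfrac14P-b_z)\otimes|\varphi\rangle\langle e|+\tfrac14I\otimes|\hat\lambda\varphi\rangle\langle e|,
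\end{equation}
since $[\hat h_z,G]=R+R^\dagger$. The generator is thus within $C|\theta|$ of a Hermitian operator, and $\|\psi_\theta\|\le e^{C|\theta|T}$. This proves the bound with time reversal.

For forward protocols we measure vectors in a different norm. For $v\in L^2[-1,1]$, let $\check v(s)=(2\pi)^{-1/2}\int e^{is\lambda}v(\lambda)d\lambda$. Define an operator $Q$ on $\mathcal K$, block diagonal with $Q|e\rangle=|e\rangle$, and a seminorm $|\cdot|_*$ by
$$\langle v|Q|v\rangle=\int_{\mathbb R}\Big(1+\frac\pi2-\arctan s\Big)|\check v(s)|^2ds,\qquad|v|_*^2=\int_{\mathbb R}\frac{|\check v(s)|^2}{1+s^2}\,ds.$$
Plancherel's theorem gives $I\le Q\le5I$. We use the same notation when $v$ lies in $\mathcal K$ tensored with other registers, with $|v|_*$ ignoring the $|e\rangle$ component.

The unitary $e^{-it\hat\lambda}$ replaces $\check v(s)$ by $\check v(s-t)$. Differentiating the quadratic form of $Q$ at $t=0$ gives $2\Imag\langle v|Q\hat\lambda|v\rangle=-|v|_*^2$. The other two terms of $\hat h_z$ are Hermitian and commute with $Q$, so
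$$2\Imag\langle v|Q\hat h_z|v\rangle=-\tfrac14|v|_*^2.$$
The functions $\varphi$ and $\hat\lambda\varphi$, extended by zero, are Lipschitz and compactly supported. Their transforms are therefore square integrable against $1+s^2$. By the Cauchy--Schwarz inequality, both $\|R^\dagger v\|$ and $\|R^\dagger Qv\|$ are at most $C|v|_*$. Combining this with \eqref{eq:expand} and completing the square,
\begin{equation}\label{eq:site}
2\Imag\langle v|Q\hat h_z(\theta)|v\rangle\le-\tfrac14|v|_*^2+C|\theta|\,|v|_*\|v\|+C|\theta|^2\|v\|^2\le C_2|\theta|^2\langle v|Q|v\rangle
\end{equation}
for a universal constant $C_2$.

Now let $\mathbf Q=\bigotimes_{z\in\mathcal Z}Q$, and follow $\langle\psi|\mathbf Q|\psi\rangle$ along the protocol. It starts at $1$ and is unchanged by the unitaries $V_j$. During evolution, the generator is block diagonal in the control qubit and in $z$. Blocks with control $0$ or with $z\notin\mathcal Z$ leave the quantity constant. In the block with control $1$ and index $z\in\mathcal Z$, the generator is $+\hat h_z(\theta)$. This sign is the only place where forward evolution is used. We apply \eqref{eq:site} to that component of $\psi$, multiplied by $Q^{1/2}$ on every other copy. Summing over blocks gives
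$$\frac d{dt}\langle\psi|\mathbf Q|\psi\rangle\le C_2|\theta|^2\langle\psi|\mathbf Q|\psi\rangle.$$
Since $\mathbf Q\ge I$, we conclude that $\|\psi_\theta\|^2\le e^{C_2|\theta|^2T}$. The same holds for $\bar\theta$, and \eqref{eq:cont} finishes the proof.
\end{proof}

We can now convert any weight vector into a pair of hard ensembles.

\begin{lem}\label{lem:ensembles}
Let $p$ be a weight vector, $m\ge C$, $0<\epsilon_0\le1$, and $2^r\ge C(m^2+|\supp p|/\epsilon_0^2)$. There are random traceless Hamiltonians $H^\yes,H^\no$ on $n+r$ qubits, of norm at most $1$ and with $B_0$ and every $B_x$ diagonal, such that:
\begin{enumerate}
\item[(a)] Under a suitable coupling, $\{x\in\X:B_x^\yes\ne0\}\subseteq\Sa_m(p)$ with probability at least $0.99$.
\item[(b)] With probability at least $0.98$, every $U\subseteq\X$ with $p(U)\ge\epsilon_0^2$ has $\sum_{x\in U}\|B_x^\no\|_F^2\ge(\epsilon_0/160)^2$.
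\item[(c)] $|\E\,a(H^\yes)-\E\,a(H^\no)|\le0.02$ for every forward protocol with $T\le cm/\log^3m$, and for every protocol with $T^2\le cm/\log^3m$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D=2^r$ and fix an order on $\X$. Given $y\in[0,1]^\X$, let each label $x$ claim each block $z$ independently with probability $y_x/400$. If $x$ is the first label to claim $z$, set $h_z=(P_x+\lambda_{z,x}I)/4$, with independent random energies $\lambda_{z,x}$. Set $h_z=0$ on unclaimed blocks. Let
$$K=\sum_zh_z\otimes|z\rangle\langle z|,\qquad H=K-\tau(K)I.$$
Then $\|K\|\le1/2$ and $\|H\|\le1$. We obtain $H^\yes$ and $H^\no$ by taking $y=Y^\yes$ and $y=Y^\no$ from Lemma~\ref{lem:match}. Part (a) follows at once.

For (b), note that $\|B_x\|_F^2$ is $1/16$ times the fraction of blocks won by $x$. With probability at least $0.99$ we have $\sum_xY_x^\no\le200$. Given such a $Y^\no$, the blocks are independent, and $x$ wins each of them with probability at least $(p_x/400)(1-200/400)=p_x/800$. If $p(U)\ge\epsilon_0^2$, the Chernoff bound shows that labels in $U$ win a fraction at least $\epsilon_0^2/1600$, except with probability $e^{-D\epsilon_0^2/6400}$. A union bound over the subsets of $\supp p$ proves (b).

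For (c), let $A(y)=\E\,a(K)$. Fix $x$, and condition on the claims and energies of all other labels. We are then in the setting of Lemma~\ref{lem:arrow}, with $u=y_x/400$ and with $\mathcal Z$ the set of blocks not claimed by an earlier label. Hence $A$ is $\rho$-regular, with $\rho=\min\{1,c/T\}$ for forward protocols and $\rho=\min\{1,c/T^2\}$ in general. Under the stated bounds on $T$, Lemma~\ref{lem:match} gives $|\E A(Y^\yes)-\E A(Y^\no)|\le0.01$.

It remains to account for the trace. The energies are independent and centered, so $\E\,\tau(K)^2\le1/(16D)$. By Fact~\ref{fact:entire}, passing from $K$ to $H$ changes each expected acceptance probability by at most $T/(2\sqrt D)$. This is at most $0.005$, because $T\le m$ and $D\ge Cm^2$.
\end{proof}

\begin{thm}\label{thm:fwd}
Let $\F$ be any structural property on $n$ qubits, let $r\ge C(n+\log(1/\epsilon))$, and suppose that $m_\F(160\epsilon)\ge C$. The optimal total evolution time $T$ of a forward $(0,\epsilon)$-tester for $\F^{+r}$ satisfies
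$$\frac{c\,m_\F(160\epsilon)}{\log^3m_\F(160\epsilon)}\le T\le C\,m_\F(\epsilon)\log^5m_\F(\epsilon).$$
With time reversal, the same lower bound holds for $T^2$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, take $p$ from Fact~\ref{fact:hard} at distance $\epsilon_0=160\epsilon$, and apply Lemma~\ref{lem:ensembles} with $m=m_\F(\epsilon_0)/200$. The condition on $r$ holds because $|\supp p|\le4^n$ and $m\le4^n/\epsilon_0^2$. With probability at least $0.98$ each, $H^\yes$ has the property $\F^{+r}$ and $H^\no$ is $\epsilon$-far from it. A tester therefore separates the two ensembles by at least $1/3-0.04$, so its time must exceed the bounds in part (c).
\end{proof}

\section{Junta, Commutativity and Sparsity Testing}\label{sec:apps}

We finish with four properties in their usual form, with no added environment. A Hamiltonian is a \textit{$k$-junta} if its terms together act on at most $k$ qubits. It has \textit{Pauli dimension} at most $k$ if their labels span a subspace of $\mathbb F_2^{2n}$ of dimension at most $k$. It is \textit{commuting} if its Pauli terms commute pairwise, and \textit{$M$-sparse} if it has at most $M$ terms.

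For juntas, view the rate as a time parameter and suppose that $d(p)\ge\epsilon^2$. While the sample touches at most $k$ qubits, labels touching a new qubit arrive at rate at least $\epsilon^2$. A violation thus appears after expected time at most $(k+1)/\epsilon^2$, and Markov's inequality gives $m_\F(\epsilon)\le2(k+1)/\epsilon^2$. The same argument applies to Pauli dimension, and to sparsity with $M$ in place of $k$. Commutativity is cheaper than this argument would suggest.

\begin{lem}\label{lem:comm}
The property of being commuting has witness rate $\Oh(\sqrt n/\epsilon^2)$.
\end{lem}

\begin{proof}
Let $d(p)\ge\epsilon^2$. While two anticommuting labels $x,y$ both have positive weight, subtract the smaller weight from both and assign it to the ordered pair $(x,y)$. The labels left with positive weight commute, so the total assigned weight $\omega$ satisfies $2\omega\ge\epsilon^2$. Normalizing gives a distribution $\pi$ on anticommuting pairs whose marginals satisfy $\omega(\pi_1+\pi_2)\le p$. A rate-$m$ sample therefore contains $\Poi(m\omega)$ independent draws from each marginal. By \eqref{eq:submult}, it suffices to show that $\Oh(\sqrt n)$ draws from each marginal contain an anticommuting pair with constant probability.

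Take $4n$ independent pairs $(x_i,y_i)\sim\pi$. Among any $2n+1$ indices there are $i\ne j$ such that $x_i$ and $y_j$ anticommute. Otherwise their matrix of symplectic products would be the identity, whose rank exceeds $2n$. We can thus greedily select $n$ disjoint index pairs $(i,j)$ of this kind.

Independently for each index $i$, reveal $x_i$ with probability $1/(2\sqrt n)$, reveal $y_i$ instead with the same probability, and otherwise reveal nothing. Given these choices, the revealed labels are independent draws from the marginals. For some selected $(i,j)$, both $x_i$ and $y_j$ are revealed with probability at least $1-e^{-1/4}>0.2$. More than $40\sqrt n$ labels are revealed with probability at most $0.1$. Hence $\lceil40\sqrt n\rceil$ draws from each marginal succeed with probability at least $0.1$.
\end{proof}

\begin{thm}\label{thm:apps}
For $\epsilon\le c$, the optimal total evolution time of a $(0,\epsilon)$-tester on $n$ qubits satisfies the following.
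\begin{enumerate}
\item[(a)] For $k$-juntas and for Pauli dimension $k$, with $C\log(1/\epsilon)\le k\le n/3$, it is $\widetilde\Theta(k/\epsilon^2)$ with forward evolution and $\widetilde\Omega(\sqrt k/\epsilon)$ with time reversal.
\item[(b)] For commutativity, with $n\ge C\log(1/\epsilon)$, it is $\widetilde\Theta(\sqrt n/\epsilon^2)$ with forward evolution and $\widetilde\Omega(n^{1/4}/\epsilon)$ with time reversal.
\item[(c)] For $M$-sparsity, with $2\le 2M<4^n$ and $\epsilon\le c/\sqrt{\log(2M)}$, it is $\widetilde\Omega(\sqrt M/\epsilon)$ even with time reversal.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and the witness rates above. Those in (a) were already proved in \cite{KK}. For the lower bounds we may leave some qubits idle, since this does not change the distance to any of the four properties. Put $\epsilon_0=160\epsilon$.

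(a) Take $2k$ system qubits, and give each of $Z_1,\dots,Z_{2k}$ the weight $\epsilon_0^2/k$. At rate $m=k/(400\epsilon_0^2)$, the sample has at most $k/2$ labels with probability at least $0.99$. Apply Lemma~\ref{lem:ensembles} with $r=\Oh(\log(k/\epsilon))$, which is at most $k/2$ under our assumptions. With probability at least $0.98$, $H^\yes$ is a diagonal Hamiltonian on at most $k/2+r\le k$ qubits, and so has both properties. On the other hand, a set of terms allowed by either property has at most $k$ of the $Z_i$ among its system parts. The remaining $Z_i$ form a set $U$ with $p(U)\ge\epsilon_0^2$. Thus $H^\no$ is $\epsilon$-far from both properties with probability at least $0.98$. Part (c) of the lemma gives both bounds.

(b) Take $n_0=\lfloor n/2\rfloor$ system qubits, and give each $X_i$ and each $Z_i$ the weight $\epsilon_0^2/n_0$. At rate $m=\sqrt{n_0}/(10\epsilon_0^2)$, the sample contains an anticommuting pair with probability at most $n_0(m\epsilon_0^2/n_0)^2=0.01$. Every commuting set misses weight at least $\epsilon_0^2$. Apply Lemma~\ref{lem:ensembles} with $r=\Oh(\log(n/\epsilon))\le n/2$. The environment operators are diagonal, so two terms commute exactly when their system parts do. We conclude as in (a).

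(c) Work on $n_0=\lceil\log_4(2M+1)\rceil$ qubits and let $\epsilon_1=C_0\sqrt{n_0}\,\epsilon$. Give each of $2M$ labels the weight $\epsilon_1^2/M$, so that $d(p)=\epsilon_1^2$. At rate $M/(4\epsilon_1^2)$, the sample has more than $M$ labels with probability less than $1/2$. Hence $m_\F(\epsilon_1)\ge M/(4\epsilon_1^2)$, and Theorem~\ref{thm:rev} with $\Lambda=n_0$ gives the claim.
\end{proof}

The bounds with time reversal for juntas and sparsity are also tight up to logarithms. Bao, Gao and Yao \cite[Theorem 1.5]{BGY} use $\Oh(\sqrt{k/\eta})$ calls to a reversible sampler of subsets to decide whether some set of size at most $k$ always contains the sample, or every such set fails to contain it with probability at least $\eta$. With time reversal, the block encoding circuit in Fact~\ref{fact:sample} is such a sampler, with $\eta=\widetilde\Omega(\epsilon^2)$ and inverse-polynomial error. For juntas, time reversal therefore gives a quadratic saving in $k$ even at constant $\epsilon$. Our results do not determine the optimal forward time for sparsity, because an environment multiplies the number of terms.

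\appendix

\section{Moment Matching}\label{app:match}

We prove Lemma~\ref{lem:match} by Chebyshev extrapolation, in the manner of \cite{WY}. The construction is arranged so that $Y^\no$ dominates $p$ in every coordinate, which is what makes it apply to every structural property.

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Set
$$\ell=\lceil2\log_2m\rceil,\qquad w=\frac{8\log m}m,\qquad W=16\ell^2w.$$
Then $1/m\le W=\Oh(\log^3m/m)$, and $W\le1$ for large $m$. Let $w=t_0<\dots<t_\ell=W$ be the extremal points of the Chebyshev polynomial $T_\ell$, rescaled to $[w,W]$. Let $L_0,\dots,L_\ell$ be the Lagrange basis for these nodes. For $0\le u<w$, the value $L_i(u)$ has sign $(-1)^i$. Interpolating the rescaled Chebyshev polynomial therefore gives
$$\sum_i|L_i(u)|=T_\ell\Big(\frac{W+w-2u}{W-w}\Big)\le T_\ell\Big(\frac{W+w}{W-w}\Big)=\cosh\Big(2\ell\operatorname{artanh}\frac1{4\ell}\Big)\le2.$$

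We choose the coordinates independently. Call $x$ \textit{heavy} if $p_x>w/4$, and in that case put $Y_x^\yes=Y_x^\no=p_x$. Otherwise call $x$ \textit{light}, and let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of the signed measure
$$\sigma=\sum_i\frac{p_xL_i(p_x)}{t_i}\,\boldsymbol\delta_{t_i},$$
where $\boldsymbol\delta_t$ is the point mass at $t$. Their total masses satisfy $|\sigma_\pm|\le2p_x/w\le1/2$. With $Z=1+|\sigma_-|$, define
$$Y_x^\no\sim\frac{\boldsymbol\delta_{p_x}+\sigma_-}Z,\qquad Y_x^\yes\sim\frac{(Z-|\sigma_+|)\,\boldsymbol\delta_0+\sigma_+}Z.$$
For $1\le j\le\ell$, interpolation gives $\int t^jd\sigma=p_x\sum_iL_i(p_x)t_i^{j-1}=p_x^j$. The first $\ell$ moments of the two variables therefore agree. Their common mean is at most $\int t\,d\sigma_+\le2p_x$, and $Y_x^\no\ge p_x$ always holds. This proves (a).

For a light label, $u=2p_x/w$ is at most $1/2$, and $mw\ge4$. Hence
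$$\Pr[Y_x^\yes\ne0]\le u\le1-e^{-2u}\le1-e^{-mp_x}=\Pr[x\in\Sa_m(p)].$$
We can thus couple coordinatewise so that every light label in $\supp Y^\yes$ lies in $\Sa_m(p)$. There are at most $4/w\le m$ heavy labels, and each is missing from $\Sa_m(p)$ with probability at most $e^{-mw/4}=m^{-2}$. This proves (b).

For (c), choose the constant so that $\rho\ge2W$, and replace the coordinates of $Y^\yes$ by those of $Y^\no$ one at a time. Heavy coordinates do not change. For a light coordinate $x$, condition on all the others and expand $A=\sum_j\alpha_jy_x^j$. Cauchy's estimate gives $|\alpha_j|\le3(2W)^{-j}$. The $j$th moments of the two variables agree for $j\le\ell$, and both lie in $[0,2p_xW^{j-1}]$ for $j>\ell$. The replacement therefore changes $\E A$ by at most
$$\sum_{j>\ell}3(2W)^{-j}\cdot2p_xW^{j-1}=\frac{6p_x}W\,2^{-\ell}.$$
Summing over $x$ bounds the total change by $6/(m^2W)\le6/m\le0.01$.
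\end{proof}

\end{document}
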